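# The Sample Complexity of High-Dimensional Filtering with State-Observation Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Monte Carlo filtering combines a known transition model with examples of an unknown observation model. We determine how many examples this task needs when the accuracy is fixed and the state dimension $d$ grows. We consider stationary models with conditionally independent sensor readings, Lipschitz log-likelihoods, log-Sobolev posteriors and smoothing transitions, with constants independent of $d$. Neither locality nor a parametric form is assumed. A windowed kernel Monte Carlo filter estimates the posterior kernel mean from $d^{O(\log d)}$ i.i.d. examples, for any bounded kernel and uniformly in time. For small target error this order is optimal among all estimators, in the worst case over models and kernels. If the examples are labelled sequences, the complexity at error $\varepsilon$ becomes polynomial at a sequence length of order $\log(1/\varepsilon)$. In the same class, nonnegative weights on the training states can require $e^{\Omega(d)}$ examples, and estimating the observation model can require $e^{d^{\Omega(1)}}$.

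## 1 Introduction

A state-space model (SSM) consists of a transition model $p(x_t|x_{t-1})$ for a hidden state and an observation model $q(z_t|x_t)$. Filtering asks for the law of $x_t$ given $z_{1:t}=(z_1,\dots,z_t)$. Standard particle filters need to evaluate $q$, and may need exponentially many particles in high dimension (Bengtsson et al., 2008).

**Part-Nonparametric SSMs.** Kanagawa et al. (2013) studied the case where $p$ is known but $q$ is available only through examples $(X_i,Z_i)$. Their kernel Monte Carlo filter (KMCF) never estimates the density $q$. It represents the posterior by weights on the training states, and these weights may be negative. They motivated the approach partly by its performance on high-dimensional data, and reported that resampling after truncating the negative weights hurt accuracy.

Consistency in a fixed dimension does not settle whether these choices matter. We ask whether a filter of this kind can avoid the curse of dimensionality, and whether it needs negative weights to do so. We also ask whether knowing the dynamics makes isolated examples as useful as labelled sequences.

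**Contributions.** We answer these questions for the class described in the abstract (Assumptions 1–3 below). For a small fixed error $\varepsilon$ and $d\to\infty$, the worst-case sample sizes are as follows.

| Task | Training data | Sample size |
|---|---|---|
| Filtering | i.i.d. pairs, or sequences of length at most $\log_2(c/\varepsilon)$ | $d^{\Theta(\log d)}$ |
| Filtering | sequences of length at least $C\log(1/\varepsilon)$ | $d^{O(1)}$ |
| Filtering with nonnegative weights on the training states | i.i.d. pairs | at least $e^{cd}$ |
| Estimating $q$ in total variation | i.i.d. pairs | at least $e^{d^c}$ |

The first row is our main result. Its upper bound comes from the signed transition matrix on the training set that is implicit in KMCF. Its lower bound is information-theoretic, and uses linear Gaussian dynamics and a specially chosen bounded kernel. Our filter applies a kernel correction to a window of observations, so it is a variant of the original recursion. The exponents in the upper bounds are polynomial in $1/\varepsilon$ and are not optimized.

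Section 2 gives the setting. Section 3 approximates Bayes' rule by low-order functions, and Section 4 constructs the filter. Section 5 discusses related work, and Section 6 gives the lower bounds. Proofs are in the appendices.

## 2 RKHS Embeddings and Model Class

Let $d\ge2$. Let $(x_t)_{t\ge0}$ be a stationary Markov chain on $\mathbb R^d$ with law $\mu$, a positive $C^2$ transition density $p$, and transition operator $P$ on $L^2(\mu)$. For $t\ge1$, the observation $z_t$ consists of at most $d$ *readings*. Given the states, all readings are independent, and reading $a$ at time $t$ has a positive density $q_a(\cdot|x_t)$ that is $C^1$ in $x_t$.

The training data are $n$ independent labelled sequences of length $w$ from this model, independent of the test sequence. We write $(X_i,Z_i)$ for the last pair of sequence $i$. The case $w=1$ is that of i.i.d. examples.

**Kernel Mean.** Let $k_{\mathcal X}$ be a measurable kernel with $k_{\mathcal X}(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$. Put $f(x)=k_{\mathcal X}(\cdot,x)$. The target and its weighted estimator are

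$$m_t=\mathbb E[f(x_t)\mid z_{1:t}],\qquad \hat m_t=\sum_{i=1}^n\alpha_i^{(t)}f(X_i).$$

**Assumptions.** Fix $K\ge1$. Throughout, $C$ denotes constants depending only on $K$. A law satisfies LSI($K$) if $\operatorname{Ent}(h^2)\le2K\,\mathbb E|\nabla h|^2$ for all locally Lipschitz $h$. This property passes to marginals and implies (Bakry et al., 2014)

$$\operatorname{Var}h\le K\,\mathbb E|\nabla h|^2,\qquad \mathbb Ee^{h-\mathbb Eh}\le e^{K\operatorname{Lip}(h)^2/2}.\tag{1}$$

**Assumption 1.** For every $z$, the map $x\mapsto(\log q_a(z_a|x))_a$ is $K$-Lipschitz in Euclidean norms. Each reading is either finite-valued, with every value having marginal probability at least $1/K$, or real-valued, with $\log q_a(\cdot|x)$ $K$-Lipschitz and $\mathbb Ee^{|z_a|/K}\le2$.

**Assumption 2.** We have $\|\nabla_x\nabla_{x'}\log p(x'|x)\|_{\rm op}\le K$. For every $T$, given any values of any subset of the readings at times $1,\dots,T$, the law of $x_{0:T}$ satisfies LSI($K$). The same holds for $x_{1:T}$ when $x_0$ is also given.

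**Assumption 3.** For each $j\ge1$ there is a known function space $\mathcal V_j$ with an $L^2(\mu)$-orthonormal basis $\varphi=(1,\varphi_2,\dots)$ such that $\int|\varphi|^4d\mu\le d^{Kj}$. Its orthogonal projection $\Pi_j$ satisfies

$$\|P-\tilde P\|\le Ke^{-j/K},$$

where $\tilde P=P\Pi_j$ (forward form) or $\tilde P=\Pi_jP$ (backward form).

Assumption 3 concerns only the known dynamics. The following conditions are sufficient (Appendix D).

**Proposition 1.**

1. *Suppose that the law of $x_{0:T}$ is $\beta$-strongly log-concave for every $T$. Suppose also that $\sum_{a\in S}\nabla_x^2\log q_a(z_a|x)\preceq\frac\beta2I$ for all $S,z,x$. Then the laws in Assumption 2 satisfy LSI($2/\beta$).*
2. *Let $x_{t+1}=Ax_t+(I-AA^T)^{1/2}v_t$, with $v_t$ standard Gaussian and $\|A\|<1$. The path law is $\beta$-strongly log-concave with $\beta=(1-\|A\|)/(1+\|A\|)$. The bound on $\log p$ and the forward form of Assumption 3 hold with a constant depending only on $\|A\|$.*
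3. *Let $\mu$ be $1/K$-strongly log-concave, and let $x_{t+1}$ be generated from $x_t+\sigma v_t$ by any Markov kernel, with $\sigma\ge1/K$. Then the backward form of Assumption 3 holds with a constant depending only on $K$.*

*In 2 and 3, $\mathcal V_j$ consists of the polynomials of degree at most $j$.*

For example, take the dynamics in 2 and let $z_t$ be $h(x_t)$ plus i.i.d. standard logistic noise. The unknown $h$ may be any $C^2$ Lipschitz map whose coordinates have bounded means and satisfy $\sum_ac_a\nabla^2h_a\preceq\frac\beta2I$ whenever $|c_a|\le1$. Each reading may depend on every state coordinate, and the linear part of $h$ may have any bounded operator norm. Gaussian observation noise is not covered, because its log-likelihood is not Lipschitz.

## 3 Low-Order Approximation of Bayes' Rule

List the readings in $z_{1:\ell}$ as $\xi=(\xi_1,\dots,\xi_N)$, and let $\xi_S=(\xi_a)_{a\in S}$. Write $\|\cdot\|_2$ for the root mean square norm.

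**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $k=\lceil\varepsilon^{-C}\rceil$. For every $\ell$ and every square-integrable function $g$ of $x_{1:\ell}$ with values in a separable Hilbert space, there are functions $h_S$ such that*

$$\Big\|\mathbb E[g|\xi]-\sum_{|S|\le k}h_S(\xi_S)\Big\|_2\le\varepsilon\|g\|_2,\qquad\sum_{|S|\le k}\|h_S\|_2^2\le\|g\|_2^2.$$

The proof is in Appendix A. The order $k$ depends on neither $d$ nor $\ell$, and $g$ need not be smooth. The second inequality will give a bound on the coefficients of a kernel regression. It replaces the range conditions usually assumed for kernel Bayes' rule.

## 4 Windowed Kernel Monte Carlo Filter

Fix $0<\varepsilon\le1/2$ and take $k$ from Theorem 1. Put $\rho^2=K^4/(1+K^4)$, and let $L$ be the least integer with $\rho^L\le\varepsilon$. At time $t$ the filter uses the last $\ell=\min(t,L)$ observations.

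Let $\eta=\varepsilon/(4KdL)$, and let $R$ be the least multiple of $\eta$ exceeding $K\log(2dL/\varepsilon^2)$. The *cells* of a real reading are the intervals of length $\eta$ that partition $[-R,R)$. The cells of a finite reading are its values.

A *box* is specified by at most $k$ readings in the window and one cell for each. It is the set of windows in which those readings lie in their cells and all real readings lie in $[-R,R)$. Let $\psi=(1_B)_B$ be the vector of box indicators. Appendix B provides a number $D=d^{\varepsilon^{-C}}$ that bounds its length. Set

$$\lambda=\varepsilon^2/D,\qquad\tau=\varepsilon^3/(13D^3),\qquad j=\lceil K\log(2KL/\tau)\rceil.$$

**Prediction Step.** In the forward form of Assumption 3, put $X_i^-=X_i$ and draw $X_i^+\sim p(\cdot|X_i)$. In the backward form, put $X_i^+=X_i$ and draw $X_i^-$ from the time-reversed transition. Define

$$\hat\Sigma=\frac1n\sum_i\varphi(X_i^-)\varphi(X_i^-)^T,\qquad\mathsf P_{ii'}=\frac1n\varphi(X_i^+)^T\hat\Sigma^{-1}\varphi(X_{i'}^-).\tag{2}$$

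When $\hat\Sigma$ is invertible, any basis of $\mathcal V_j$ gives the same $\mathsf P$. In the forward form, $\mathsf P^T$ is the map in Eqs. (4), (5) and (9) of Kanagawa et al. (2013), for a kernel with RKHS $\mathcal V_j$ and vanishing regularization.

We regard $\mathsf P$ as the signed transition matrix of a chain whose state $i$ emits $Z_i$. For a product set $B=B_1\times\dots\times B_\ell$, define $v_B\in\mathbb R^n$ by

$$v_B^T=\tfrac1n\mathbf 1^T\Lambda_1\mathsf P\Lambda_2\cdots\mathsf P\Lambda_\ell,\qquad\Lambda_s=\operatorname{diag}(1_{B_s}(Z_i)).\tag{3}$$

Boxes and their intersections are product sets. If $w\ge L$, simulation is unnecessary, and we may instead use

$$v_B(i)=\tfrac1n1\{\text{the last $\ell$ observations of sequence $i$ lie in }B\}.\tag{4}$$

**Correction Step.** For boxes $B,B'$, put $\hat\Gamma_{BB'}=v_{B\cap B'}^T\mathbf 1$. The weights are

$$\alpha^{(t)}=\sum_B\big[(\hat\Gamma+\lambda I)^{-1}\psi(z_{t-\ell+1:t})\big]_B\,v_B.\tag{5}$$

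**Algorithm Overview.** The vectors $v_B$ and the inverses are computed before the test phase, for each $\ell\le L$. If a required inverse does not exist, the filter returns zero. Each test step evaluates Eq. (5). The arithmetic cost is polynomial in $n$, $D$ and $\dim\mathcal V_j$, and the cost per step does not grow with $t$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, together with one of the following:*

- *(a) Assumption 3 holds, $w\ge1$, Eq. (3) is used, and $n\ge\exp(\varepsilon^{-C}\log^2d)$.*
- *(b) $w\ge L$, Eq. (4) is used, and $n\ge d^{\varepsilon^{-C}}$.*

*Then, with probability at least $1-\varepsilon$ over the training phase,*

$$\sup_{t\ge1}\mathbb E\big[\|\hat m_t-m_t\|_{\mathcal H}^2\,\big|\,\text{training}\big]^{1/2}\le8\varepsilon.$$

*On the same event, $\sum_i(\alpha_i^{(t)})^2\le32D^4/(\varepsilon^4n)$ for all $t$ and all observation sequences.*

The proof is in Appendix B. The last bound shows that the weights do not degenerate over time, although there is no resampling.

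## 5 Related Work

Kanagawa et al. (2013) analyzed the Monte Carlo prediction step. Kanagawa et al. (2016) added resampling by herding and proved consistency under smoothness conditions. Fukumizu et al. (2013) and Xu et al. (2022) obtained rates for one kernel Bayes update. Their assumptions involve the density ratio between the prior and the training law, which in filtering can be exponentially large in $d$. Theorem 2 does not involve this ratio. Products such as Eq. (3) are familiar from observable operator models (Jaeger, 2000).

Rebeschini and van Handel (2015) proved dimension-free bounds for local marginals of block particle filters, for known models with weak local interactions. We need more samples than they need particles, but allow unknown dense observation models and global test functions. The ensemble Kalman bounds of Carrillo et al. (2024) contain a bias governed by the distance from Gaussianity, whereas our $\varepsilon$ is arbitrary.

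Theorem 1 uses spectral independence (Anari et al., 2020). Lemma A1 is a quantitative variant of the random walk inequalities of Alev and Lau (2020) and Gotlib and Kaufman (2022). Chandrasekaran et al. (2026) derive low-degree approximation from noise stability under dependent distributions, and we do not claim that principle as new. For Lipschitz regression under log-concave designs, see Bizeul and Klartag (2025). The decay estimate behind Proposition 1(3) belongs to recent work on strongly log-concave approximation (arXiv:2612.44755; arXiv:2612.27425, Appendix H). We include a proof for completeness. Theorem 3 uses the classical mixture method (Ingster and Suslina, 2003).

## 6 Lower Bounds

In this section $K$ is at least a sufficiently large absolute constant. The proofs are in Appendix C.

### 6.1 Arbitrary estimators

**Theorem 3.** *There is an absolute constant $c>0$ such that, for each $w\ge1$ and all sufficiently large $d$, there are linear Gaussian dynamics and a kernel bounded by one with the following properties.*

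- *(a) If $n\le\exp(c\log^2d/w)$, then for every estimator there is an observation model satisfying Assumptions 1–3 for which*
$$\mathbb P\big(\|\hat m_{w+1}-m_{w+1}\|_{\mathcal H}>c2^{-w}\big)\ge1/3.$$
- *(b) If $n\le\exp(d^c)$, then for every estimator $\hat q$ based on the training data there is such a model for which*
$$\mathbb P\Big(\int\operatorname{TV}\big(\hat q(\cdot|x),q(\cdot|x)\big)\,d\mu(x)\ge1/3\Big)\ge1/3.$$

The estimator in (a) knows the dynamics and the kernel, and may be any randomized function of the training data and $z_{1:w+1}$.

Let $n^*(d,w,\varepsilon)$ be the least sample size at which some estimator achieves $\sup_t\mathbb P(\|\hat m_t-m_t\|_{\mathcal H}>\varepsilon)\le1/4$ for all models and kernels of Section 2. Theorem 3, Theorem 2 at accuracy $\varepsilon/32$, and Markov's inequality give the following.

**Corollary 1.** *Let $0<\varepsilon\le1/2$. If $w\ge C\log(1/\varepsilon)$, then $n^*\le d^{\varepsilon^{-C}}$. If $1\le w\le\log_2(c/\varepsilon)$, then for all sufficiently large $d$,*

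$$\exp(c\log^2d/w)\le n^*(d,w,\varepsilon)\le\exp(\varepsilon^{-C}\log^2d).$$

### 6.2 Nonnegative weights

Take the Gaussian kernel $k_{\mathcal X}(x,x')=e^{-|x-x'|^2/2d}$, and center $\mu$. Put $\chi(x)=e^{-|x|^2/2d}$ and $\theta_t=d^{-1/2}\,\mathbb E[\chi(x_t)x_t|z_{1:t}]$.

**Theorem 4.** *Suppose that Assumption 2 holds, and let $\hat m_t$ be any nonnegative combination of the feature vectors of the $nw$ training states. For all $t$ and $0<\gamma\le1$,*

$$\mathbb P(\|\hat m_t-m_t\|_{\mathcal H}\ge\gamma/2)\ge\mathbb P(|\theta_t|\ge\gamma)-nw\,e^{-\gamma^2d/(32K)}.$$

*There are models satisfying Assumptions 1–3 and an absolute $\gamma>0$ for which $\mathbb P(|\theta_1|\ge\gamma)\to1$ as $d\to\infty$.*

## 7 Conclusion

For the class studied here, filtering from i.i.d. examples at a small fixed error has worst-case sample complexity $d^{\Theta(\log d)}$, and a kernel Monte Carlo filter attains it. Neither nonnegative weighting of the training states nor recovery of the observation model in total variation is possible at that sample size. We have not determined the optimal dependence on $\varepsilon$. It also remains open whether polynomially many i.i.d. examples suffice for the Gaussian kernel alone.

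## Appendix A. Proof of Theorem 1.

Call $\xi_1,\dots,\xi_N$ *$\kappa$-spectrally independent*, where $\kappa\ge1$, if

$$\operatorname{Var}\Big(\sum_{a\notin S}h_a(\xi_a)\,\Big|\,\xi_S\Big)\le\kappa\sum_{a\notin S}\operatorname{Var}(h_a(\xi_a)\mid\xi_S)\tag{A1}$$

for all $S$, all values of $\xi_S$, and all conditionally square-integrable $h_a$. For a real square-integrable random variable $F$, write

$$F_S=\mathbb E[F|\xi_S],\qquad e_j=e_j(F)=\operatorname*{avg}_{|S|=j}\|F_S\|_2^2.$$

The sequence $e_j$ is nondecreasing and bounded by $\|F\|_2^2$.

**Lemma A1.** *Assume (A1). Let $r,k$ be integers with $2\kappa\le r\le N/3$ and $1\le k\le J:=N-2r$. Put $\delta=r/N$. Then*

$$e_J\le\max\Big\{\sum_{|S|=k}\|F_S\|_2^2,\ \ e^{-k\delta^{2\kappa+1}}\|F\|_2^2\Big\}.$$

**Proof.** Let $1\le j<N$. For $|T|=j+1$, put $G_T=\frac1{j+1}\sum_{a\in T}F_{T\setminus a}$. Since $\operatorname{avg}\langle G_T,F_T\rangle=e_j$, Cauchy–Schwarz gives

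$$e_j^2\le e_{j+1}\operatorname{avg}\|G_T\|_2^2.$$

For $|U|=j-1$ and $a\notin U$, let $h_a=F_{U\cup a}-F_U$. Then $\langle F_{U\cup a},F_{U\cup b}\rangle=\|F_U\|_2^2+\langle h_a,h_b\rangle$. By (A1),

$$\sum_{a\ne b}\langle h_a,h_b\rangle\le(\kappa-1)\sum_a\|h_a\|_2^2.$$

Averaging, with $\gamma_j=(\kappa-1)/(N-j)$, we obtain

$$\operatorname{avg}\|G_T\|_2^2\le\frac{e_j}{j+1}+\frac j{j+1}\big(e_{j-1}+\gamma_j(e_j-e_{j-1})\big).$$

When $e_j>0$, define $\nu_j=j(1-e_{j-1}/e_j)$. These inequalities rearrange to

$$\nu_{j+1}\ge(1-\gamma_j)\nu_j.$$

Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we also have $\prod_{1\le j<N-r}(1-\gamma_j)\ge\delta^{2\kappa}$.

We may assume $e_J>0$. Suppose that some $i\in(k,J]$ has $e_i>0$ and $\nu_i>k$. Then $\nu_j\ge k\delta^{2\kappa}$ for $J<j\le N-r$, so

$$e_J=e_{N-r}\prod_{j=J+1}^{N-r}(1-\nu_j/j)\le e^{-k\delta^{2\kappa+1}}\|F\|_2^2.$$

Otherwise $e_{i-1}\ge(1-k/i)e_i$ for all $i\in(k,J]$. Multiplying gives $e_J\le\binom Jke_k\le\binom Nke_k$. ∎

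**Lemma A2.** *Under Assumptions 1 and 2, the readings satisfy (A1) with a constant $\kappa$ depending only on $K$. For every real square-integrable function $g$ of the path and every $S$,*

$$\sum_{a\in S}\|g_S-g_{S\setminus a}\|_2^2\le\kappa\|g\|_2^2.\tag{A2}$$

**Proof.** Write $x$ for the path. The Jacobian $\mathsf J$ of $x\mapsto(\log q_a(\xi_a|x))_a$ is block diagonal in time, so $\|\mathsf J\|_{\rm op}\le K$.

For (A1), it suffices to treat bounded $h_a$. Put $H(x)=\sum_{a\notin S}\mathbb E[h_a|x]$. Let $\tilde h_a=h_a-\mathbb E[h_a|x]$ for $a\notin S$, and $\tilde h_a=0$ otherwise. Scores have mean zero, so $\nabla H=\mathbb E[\mathsf J^T\tilde h|x]$. Hence

$$|\nabla H|^2\le K^2\sum_{a\notin S}\operatorname{Var}(h_a|x).$$

By conditional independence, the left side of (A1) equals

$$\sum_{a\notin S}\mathbb E[\operatorname{Var}(h_a|x)\mid\xi_S]+\operatorname{Var}(H\mid\xi_S).$$

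Eq. (1) now gives (A1) with constant $1+K^3$.

For (A2), let $\pi$ be the posterior given $\xi_S$. For $a\in S$, put

$$r_a(x)=q_a(\xi_a|x)^{-1}\big/\pi\big(q_a(\xi_a|\cdot)^{-1}\big).$$

Bayes' rule gives $g_{S\setminus a}-g_S=\operatorname{Cov}_\pi(g,r_a)$. Since $\log r_a$ is $K$-Lipschitz, Eq. (1) and Jensen's inequality give $\pi(r_a^2)\le e^{2K^3}$. Also $\nabla\sum_ac_ar_a=-\mathsf J^T(c_ar_a)_a$, so

$$\operatorname{Var}_\pi\Big(\sum_ac_ar_a\Big)\le K^3e^{2K^3}|c|^2.$$

By duality, $\sum_a\operatorname{Cov}_\pi(g,r_a)^2\le K^3e^{2K^3}\operatorname{Var}_\pi g$. Taking expectations proves (A2). ∎

**Proof of Theorem 1.** It suffices to treat real $g$ with $\|g\|_2=1$. The Hilbert case follows by summing squares over coordinates.

Put $\delta_0=\varepsilon^2/(48\kappa)$. Choose an integer $k_0\le\varepsilon^{-C}$ with $k_0\delta_0\ge2\kappa$ and $\exp(-k_0\delta_0^{2\kappa+1})\le\varepsilon^2/4$. We show that any $k\ge3k_0$ works. If $N\le k$, take the single function $u=\mathbb E[g|\xi]$.

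Otherwise put $r=\lceil\delta_0N\rceil$ and $J=N-2r$. Then $\delta_0\le r/N\le2\delta_0$ and $J\ge N/3\ge k_0$. By (A2), $e_j(g)-e_{j-1}(g)\le\kappa/j$. Therefore

$$\operatorname*{avg}_{|S|=J}\|u-g_S\|_2^2=e_N(g)-e_J(g)\le6\kappa r/N\le\varepsilon^2/4.$$

For any $F\in L^2(\xi)$, Lemma A1 gives

$$\langle F,u\rangle=\operatorname*{avg}_{|S|=J}\big(\langle F_S,g_S\rangle+\langle F,u-g_S\rangle\big)\le\Big(\sum_{|S|=k_0}\|F_S\|_2^2\Big)^{1/2}+\varepsilon\|F\|_2.$$

The right side is the support function of the weakly compact convex set

$$\Big\{\sum_{|S|=k_0}h_S(\xi_S)+e:\ \sum_S\|h_S\|_2^2\le1,\ \|e\|_2\le\varepsilon\Big\}.$$

By the separation theorem, this set contains $u$. ∎

## Appendix B. Proof of Theorem 2.

**Step 1: A window suffices.** Condition on $z_{1:L}$. The states remain Markov. For a bounded real $g$, let $g_s(x)=\mathbb E[g(x_L)|x_s=x,z_{1:L}]$.

The conditional transition density is proportional to $p(x'|x)$ times a function of $x'$. Differentiation gives

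$$\nabla g_s(x)=\operatorname{Cov}\big(g_{s+1}(x_{s+1}),\nabla_x\log p(x_{s+1}|x)\mid x_s=x\big).$$

It is justified by Eq. (1), because increments of $\log p$ in $x$ are Lipschitz in $x'$. Each unit projection of the second argument has variance at most $K^3$. Thus $|\nabla g_s|^2\le K^3\operatorname{Var}(g_{s+1}|x_s)$. Eq. (1) and the law of total variance give

$$\operatorname{Var}g_s\le K^4(\operatorname{Var}g_{s+1}-\operatorname{Var}g_s).$$

Hence $\operatorname{Var}g_0\le\rho^{2L}\operatorname{Var}g_L$. Sum over the coordinates of $f$ and shift time. For $t>L$, this yields

$$\big\|\mathbb E[f(x_t)|x_{t-L},z_{t-L+1:t}]-\mathbb E[f(x_t)|z_{t-L+1:t}]\big\|_2\le\rho^L\le\varepsilon.$$

The conditional expectation of the first term given $z_{1:t}$ is $m_t$. Restricting to the window therefore costs at most $\varepsilon$. By stationarity, it remains to estimate $u=\mathbb E[f(x_\ell)|z_{1:\ell}]$ for $\ell\le L$.

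**Step 2: Approximation by boxes.** Take $h_S$ from Theorem 1 with $g=f(x_\ell)$. Extend the grid to all of $\mathbb R$, and let $\bar\xi$ be the vector of cell labels. Define $\mathbb Q$ by keeping the law of $(x_{1:\ell},\bar\xi)$ and redrawing each real reading independently and uniformly in its cell. By Assumption 1,

$$e^{-\varepsilon/4}\le d\mathbb P/d\mathbb Q\le e^{\varepsilon/4}.$$

Put $\bar u=\mathbb E[f(x_\ell)|\bar\xi]=\mathbb E_{\mathbb Q}[f(x_\ell)|\xi]$. Then $\|u-\bar u\|_{\mathcal H}\le e^{\varepsilon/2}-1\le\varepsilon$. The function $\bar h_S=\mathbb E_{\mathbb Q}[h_S|\bar\xi]$ depends only on $\bar\xi_S$. Jensen's inequality under $\mathbb Q$ gives

$$\Big\|\bar u-\sum_S\bar h_S\Big\|_2\le2\sqrt2\,\varepsilon,\qquad\sum_S\|\bar h_S\|_2^2\le2.$$

Let $G$ be the event that all real readings lie in $[-R,R)$. Then $\mathbb P(G^c)\le2dLe^{-R/K}\le\varepsilon^2$. We can write $1_G\sum_S\bar h_S=c^T\psi$, where the coefficients $c_B\in\mathcal H$ are the values of the $\bar h_S$. It follows that $\|u-c^T\psi\|_2\le5\varepsilon$.

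To bound $c$, we bound cell probabilities from below. A real reading lies in $[-2K,2K]$ with probability at least $1/2$, so its marginal density is at least $1/(8K)$ somewhere in that interval. Its log-density is $K$-Lipschitz. Every cell in $[-R,R)$ thus has probability at least $(\varepsilon/d)^C$, as does every value of a finite reading.

For one cell, let $Q(x)$ be its probability given the state. Since $\log Q$ is $K$-Lipschitz, Eq. (1) gives $\mathbb E\log Q\ge\log\mathbb EQ-K^3/2$. By conditional independence, any choice of cells for at most $k$ readings has probability

$$\mathbb E\prod Q\ge\exp\Big(\sum\mathbb E\log Q\Big)\ge(\varepsilon/d)^{Ck}.$$

Therefore $|c|^2:=\sum_B\|c_B\|_{\mathcal H}^2\le2(d/\varepsilon)^{Ck}$. We choose $D=d^{\varepsilon^{-C}}$ to exceed both this bound and the number of boxes.

**Step 3: Estimation of moments.** We claim that, with probability at least $1-\varepsilon$,

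$$\Big\|\sum_iv_B(i)g(X_i)-\mathbb E[1_B(z_{1:\ell})g(x_\ell)]\Big\|\le\tau,\qquad|v_B|^2\le8/n.\tag{B1}$$

This is required for all $\ell\le L$, with $g=f$ on boxes and $g=1$ on pairwise intersections. There are at most $2LD^2$ such conditions.

In case (b), each mean square error is at most $1/n$, and $|v_B|^2\le1/n$. Chebyshev's inequality proves the claim.

In case (a), define

$$\hat A_s=\frac1n\sum_i1_{B_s}(Z_i)\varphi(X_i^-)\varphi(X_i^+)^T,\qquad\hat y=\frac1n\sum_i1_{B_\ell}(Z_i)\varphi(X_i^-)g(X_i).$$

Let $\mathbf e$ be the first coordinate vector. Since $\varphi_1=1$, Eqs. (2) and (3) give

$$\sum_iv_B(i)g(X_i)=\mathbf e^T(\hat A_1\hat\Sigma^{-1})\cdots(\hat A_{\ell-1}\hat\Sigma^{-1})\hat y.\tag{B2}$$

Let $Q_s$ be multiplication by $\mathbb P(z\in B_s|x)$, a contraction on $L^2(\mu)$. We have $\mathbb E\hat\Sigma=I$. The means of $\hat A_s$ and $\hat y$ represent, respectively,

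- $\Pi_jQ_sP\Pi_j$ and $\Pi_jQ_\ell g$ in the forward form;
- $\Pi_jPQ_s\Pi_j$ and $\Pi_jPQ_\ell g$ in the backward form.

All have norm at most one. Both $P$ and $\Pi_j$ preserve $\mu$-means. Replacing each empirical average in (B2) by its mean therefore gives, in either form,

$$\mu(Q_1\tilde PQ_2\cdots\tilde PQ_\ell g).$$

The exact moment is this expression with $P$ in place of $\tilde P$. By telescoping, the two differ by at most $LKe^{-j/K}\le\tau/2$.

Each of $\hat\Sigma,\hat A_s,\hat y$ has mean square Hilbert–Schmidt error at most $d^{Kj}/n$. Put $\tau'=\tau/(16L)$. All these errors, over all the conditions, are at most $\tau'$ except with probability

$$2L(L+1)D^2d^{Kj}/(n\tau'^2).$$

Since $j\le\varepsilon^{-C}\log d$, this is at most $\varepsilon$ for the stated $n$. On that event, replacing the means by the averages changes (B2) by at most $(1+2\tau')^{2L}-1\le\tau/2$. This proves the first part of (B1).

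For $\ell\ge2$, we can write $v_B(i)=n^{-1}1_{B_\ell}(Z_i)\,\zeta^T\hat\Sigma^{-1}\varphi(X_i^-)$ with $|\zeta|\le2$. Hence $|v_B|^2\le\zeta^T\hat\Sigma^{-1}\zeta/n\le8/n$. For $\ell=1$ this bound is immediate.

**Step 4: Regression.** Let $\Gamma=\mathbb E\psi\psi^T$, $b=\mathbb E[\psi f(x_\ell)]$ and $c_\lambda=(\Gamma+\lambda I)^{-1}b$. The vector $c_\lambda$ minimizes $\|u-c^T\psi\|_2^2+\lambda|c|^2$. Step 2 therefore gives

$$\|u-c_\lambda^T\psi\|_2\le\sqrt{26}\,\varepsilon,\qquad|c_\lambda|^2\le26D.$$

The output of Eq. (5) is $\hat c^T\psi$, where $\hat c=(\hat\Gamma+\lambda I)^{-1}\hat b$ and $\hat b_B=\sum_iv_B(i)f(X_i)$. On (B1), $\|\hat\Gamma-\Gamma\|\le D\tau\le\lambda/2$, so the inverse has norm at most $2/\lambda$. We have

$$\hat c-c_\lambda=(\hat\Gamma+\lambda I)^{-1}\big(\hat b-b-(\hat\Gamma-\Gamma)c_\lambda\big).$$

Since $|\psi|\le\sqrt D$, this gives $\|(\hat c-c_\lambda)^T\psi\|_{\mathcal H}\le13D^3\tau/\varepsilon^2=\varepsilon$. With Step 1, the total error is at most $(2+\sqrt{26})\varepsilon<8\varepsilon$. Finally, $|\alpha^{(t)}|\le(2D/\lambda)\sqrt{8/n}$, which is the stated weight bound. ∎

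## Appendix C. Proofs of Theorems 3 and 4.

**Dynamics.** Fix $w$, and let $b=\lfloor d^{1/20}\rfloor$ and $M=b^{18}$. The state contains $M$ independent blocks. Each has registers $0,\dots,w$, and each register is a pair $(s,y)\in\mathbb R\times\mathbb R^b$. These fit in $\mathbb R^d$ for large $d$.

At each step, register $0$ and all unused coordinates are redrawn from the standard Gaussian law. Register $r\ge1$ becomes half the previous value of register $r-1$, plus independent $N(0,\frac34I)$ noise. This is Proposition 1(2) with $\|A\|=1/2$.

Register $r$ at time $t$ and register $r'$ at time $t'$ belong to the same Gaussian chain when $t-r=t'-r'$. Distinct chains are independent.

**Observation models.** Each block gives two readings in $\{\pm1\}$, one from register $0$ and one from register $w$. Both follow

$$q(z|s,y)=\tfrac12\big(1+z\eta_0(\sin s+H(y))\big),\qquad\eta_0=1/100.$$

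Different readings at one time use disjoint coordinates. If $|H|$, $|\nabla H|$ and $\|\nabla^2H\|_{\rm op}$ are at most one, Assumption 1 holds, and Proposition 1 with $\beta=1/3$ gives Assumptions 2 and 3. The constant is absolute. The null model has $H=0$.

Let $\mathcal S$ be the family of $j$-subsets of $\{1,\dots,b\}$, where $j\ge1$ will be chosen below. For $\omega\in\{\pm1\}^{\mathcal S}$ and $0<\eta_1\le b^{-4}$, put

$$h_\omega(v)=|\mathcal S|^{-1/2}\sum_{S\in\mathcal S}\omega_S\prod_{i\in S}v_i,\qquad H_\omega(y)=\eta_1h_\omega(\tanh by_1,\dots,\tanh by_b).$$

Let $\Omega$ be the set of $\omega$ for which $|h_\omega|\le b$ on $[-1,1]^b$. By multilinearity it suffices to check the vertices. Hoeffding's inequality gives $\mathbb P(\Omega^c)\le2^{b+1}e^{-b^2/2}$ for uniform $\omega$.

On $\Omega$, multilinearity also bounds the first and second partial derivatives of $h_\omega$ by $b$. The chain rule then gives $|H_\omega|,|\nabla H_\omega|,\|\nabla^2H_\omega\|_{\rm op}\le\eta_1b^4\le1$. These models are the alternatives. Each has $\mathbb EH_\omega=0$.

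**The training data do not detect the alternatives.** A sequence of length $w$ never reads the same Gaussian chain twice. The likelihood ratio against the null thus involves $n'=2Mnw$ i.i.d. labelled readings. For one such reading, the null inner product of the likelihood ratios for $\omega$ and $\omega'$ is

$$1+\eta_0^2\,\mathbb E\Big[\frac1{1-\eta_0^2\sin^2s}\Big]\mathbb E[H_\omega H_{\omega'}]=1+\vartheta\frac{\omega\cdot\omega'}{|\mathcal S|},$$

for a constant $\vartheta\in[0,1]$. The uniform mixture over $\Omega$ therefore satisfies

$$1+\chi^2\le\mathbb P(\Omega)^{-2}\,\mathbb E\exp\Big(n'\vartheta\frac{\omega\cdot\omega'}{|\mathcal S|}\Big)\le\mathbb P(\Omega)^{-2}\exp\Big(\frac{n'^2}{2|\mathcal S|}\Big),\tag{C1}$$

where the expectation is over independent uniform sign vectors. Its total variation distance from the null tends to zero if $n'^2=o(|\mathcal S|)$.

**Proof of Theorem 3(a).** Put $\varrho=2^{-w}$. Let $(s,y)$ be register $0$ at time $1$, and let $(s',y')$ be register $w$ at time $w+1$. Their corresponding coordinates have correlation $\varrho$. The Hermite expansion gives, for large $b$,

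$$\varrho_b:=\mathbb E[\tanh by_1\tanh by_1']\ge\varrho\,(\mathbb E[y_1\tanh by_1])^2\ge\varrho/2\ge4^{-w}.$$

Take $j=\lfloor\log_4b/w\rfloor$, so that $\varrho_b^j\ge1/b$. We can then choose $\eta_1\le b^{-4}$ with

$$\Delta:=\mathbb E[H_\omega(y)H_\omega(y')]=\eta_1^2\varrho_b^j=M^{-1/2}.$$

Under the null, put $\Delta=0$. Since $|\mathcal S|\ge(b/j)^j$, we have $n'^2=o(|\mathcal S|)$ for $n\le\exp(c\log^2d/w)$ and a small absolute $c$.

Let $z,z'$ be the readings of these two registers. All other readings of the block up to time $w+1$ are independent uniform signs, independent of this chain. With $c_0=\mathbb E[\sin s\sin s']$, we have

$$\mathbb P(z,z')=\tfrac14\big(1+\eta_0^2(c_0+\Delta)zz'\big).$$

Both this law and the posterior of $s'$ are the same for every alternative. The $\chi^2$ divergence of this law from the null is at most $2\eta_0^4/M$. Over all $M$ blocks, the test observations have total variation distance at most $1/100$ from their null law. With (C1), the distance between the null and the mixture, for all available data, is at most $1/100+o(1)$.

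We next separate the two targets. Expanding the likelihood gives

$$\mathbb E[s'^2-1\mid z,z']=\frac{\eta_0^2c_1zz'}{1+\eta_0^2(c_0+\Delta)zz'},\tag{C2}$$

where

$$c_1=\mathbb E[(s'^2-1)\sin s\sin s']=\tfrac12\big((1+\varrho)^2e^{-1-\varrho}-(1-\varrho)^2e^{-1+\varrho}\big)\in[\varrho/8,1].$$

The lower bound holds because $(x^2e^{-x})'\ge1/8$ on $[1/2,3/2]$. For either sign of $zz'$, the null value of (C2) exceeds the alternative value by between $\frac12\eta_0^4c_1M^{-1/2}$ and $2\eta_0^4c_1M^{-1/2}$.

Let $F(x)=M^{-1/2}\sum_{i=1}^M(s_i^2-1)$, where $s_i$ is the scalar in register $w$ of block $i$. For every observation sequence, the two posterior means of $F(x_{w+1})$ differ by an amount in $[\eta_0^4\varrho/16,1]$.

Take $k_{\mathcal X}(x,x')=\cos(F(x)-F(x'))$. Its feature map is $e^{\mathrm iF(x)}\in\mathbb C\simeq\mathbb R^2$. Under either posterior, the $s_i$ are independent with densities at most twice the standard Gaussian density. A second-order expansion of their characteristic functions gives, uniformly in the observations,

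$$m_{w+1}=\exp\big(\mathrm i\,\mathbb E[F|z_{1:w+1}]-v/2\big)+O(M^{-1/2}),\qquad0\le v\le4.$$

The two values of $m_{w+1}$ are therefore at distance at least $e^{-2}\sin(\eta_0^4\varrho/16)-o(1)$. This exceeds $2c2^{-w}$ for a small absolute $c$.

An estimate with error at most $c2^{-w}$ thus decides correctly between the null and the mixture. The two error probabilities of any test sum to at least $0.99-o(1)$. Hence some model has failure probability at least $1/3$. ∎

**Proof of Theorem 3(b).** Take $j=\lfloor b/2\rfloor$ and $\eta_1=b^{-4}$. Then $|\mathcal S|\ge2^b/(b+1)$. By (C1), the training laws are asymptotically indistinguishable when $n\le\exp(d^c)$ and $c$ is small.

Since $\mathbb E\tanh^2(by_1)\ge1-1/b$, we have $\mathbb EH_\omega^2\ge b^{-8}/2$. For one labelled reading, the Hellinger affinity with the null is at most $1-c'b^{-8}$, with $c'>0$ absolute. For a whole state-observation pair it is at most $e^{-2c'b^{10}}$.

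Every alternative is therefore at distance $1-o(1)$ from the null in the metric of (b). An estimate with error below $1/3$ decides between the null and the mixture, and the same testing argument applies. ∎

**Proof of Theorem 4.** We have

$$k_{\mathcal X}(x,x')=\chi(x)\chi(x')\sum_{r\ge0}(x\cdot x'/d)^r/r!.$$

So the RKHS error dominates the Euclidean error in the integral of $(\chi(x),\chi(x)x/\sqrt d)$.

On $\{|\theta_t|\ge\gamma\}$, put $e=\theta_t/|\theta_t|$. The test sequence is independent of the training states. By Eq. (1) and a union bound, all training states satisfy $e\cdot X\le\gamma\sqrt d/4$, except with probability $nw\,e^{-\gamma^2d/(32K)}$.

Suppose that this holds and that the error is below $\gamma/2$. The first feature gives $\sum_i\alpha_i\chi(X_i)<2$, where the sum is over all training states. Nonnegativity then gives

$$d^{-1/2}\sum_i\alpha_i\chi(X_i)\,e\cdot X_i\le\gamma/2.$$

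Since $e\cdot\theta_t\ge\gamma$, the error is at least $\gamma/2$, a contradiction.

For the last assertion, take $A=I/2$ and $q_a(z|x)=\frac12(1+z\eta_0\sin x_a)$ for $a\le d$. Then $\mathbb E[x_1|z_1]=\eta_0e^{-1/2}z_1$. Also $\chi(x_1)\to e^{-1/2}$ in $L^2$. Hence $|\theta_1|\to\eta_0/e$ in probability. ∎

## Appendix D. Proof of Proposition 1.

**Part 1.** All the conditional laws are $\beta/2$-strongly log-concave. By the Bakry–Émery theorem, an $\alpha$-strongly log-concave law satisfies LSI($1/\alpha$).

For parts 2 and 3, we use the following result of Carbery and Wright (2001). Under any log-concave law, polynomials of degree at most $j$ satisfy $\|h\|_4\le C_0^j\|h\|_2$, with $C_0$ absolute. Since $\dim\mathcal V_j\le(d+1)^j$, this gives the moment condition in Assumption 3.

**Part 2.** Here $\mu=N(0,I)$. The covariance blocks of the path have norm at most $\|A\|^{|t-s|}$, so its covariance is at most $\beta^{-1}I$. The mixed Hessian of $\log p$ has norm at most $\|A\|/(1-\|A\|^2)$. On Hermite polynomials of degree $r$, the operator $P$ acts as the $r$th symmetric tensor power of $A^T$. Thus $\|P-P\Pi_j\|\le\|A\|^{j+1}$.

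**Part 3.** Let $x\sim\mu$, and let $F\perp\mathcal V_j$ with $\|F\|_2=1$. By duality and Jensen's inequality, it suffices to bound $\|\mathbb E[F(x)|x+\sigma v]\|_2$.

Put $\xi_a=x/(\sigma\sqrt r)+v_a$ for $a\le3r$, with independent standard Gaussian $v_a$. All posteriors of $x$ satisfy LSI($K$). Gaussian integration by parts gives

$$\Big|\nabla\sum_a\mathbb E[h_a(\xi_a)|x]\Big|^2\le3\sigma^{-2}\sum_a\operatorname{Var}(h_a|x).$$

As in Lemma A2, condition (A1) follows with $\kappa=1+3K^3$. Observing any $r$ of the $\xi_a$ is equivalent to observing $x+\sigma v$. For large $r$, Lemma A1 therefore gives

$$\|\mathbb E[F|x+\sigma v]\|_2^2\le\max\big\{(3r)^je_j,\ \exp(-j3^{-2\kappa-1})\big\}.$$

Put $s=j/(\sigma^2r)$. Then $e_j=\mathbb E[G_F(v)^2/G_1(v)]$, where

$$G_F(v)=\int F(x)e^{\sqrt s\,v\cdot x-s|x|^2/2}\,d\mu(x).$$

Expand the exponential in $\sqrt s$. The terms through order $j$ are polynomials in $x$ of degree at most $j$, so they integrate to zero against $F$. Taylor's theorem and Eq. (1) give, for $s\le1$,

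$$|G_F(v)|\le C's^{(j+1)/2}e^{C'|v|+C's|v|^2},$$

with $C'$ independent of $s$ and $v$. Jensen's inequality gives $G_1(v)\ge e^{-C'(1+|v|)}$. Thus $e_j=O(r^{-j-1})$, and letting $r\to\infty$ proves the claim. ∎
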